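\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\linspan}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
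\newcommand{\cW}{\mathcal{W}}
\newcommand{\FNN}{\mathcal{NN}^{\cH,\rho,\cL}_{X,Y}}

\begin{document}

\title{Global approximation on weighted spaces\\ via bounded multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the weighted Stone-Weierstrass theorems of Cuchiero, Schmocker, and Teichmann, which covers the real-valued and the vector-valued case at once and in full generality. The idea is to apply the classical Stone-Weierstrass theorem to the bounded functions that multiply the closure of a cyclic module into itself. A single power series estimate shows that these functions separate points, so that no analytic continuation, duality, or change of weight is needed. We then turn to the global universal approximation theorem for functional input neural networks. We show that its original statement needs an additional hypothesis, and prove it under one that holds for every vector space of hidden layer maps.
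\end{abstract}

\tableofcontents

\section{Introduction}

We revisit the \emph{weighted Stone-Weierstrass theorems} of Christa Cuchiero, Philipp Schmocker, and Josef Teichmann \cite[Theorems~3.9 and~3.13]{cst}. In these results a weight function $\psi$ with compact sublevel sets takes the place of a compact input space. An algebra of possibly unbounded functions is then dense for the norm $\sup |f|/\psi$ if it vanishes nowhere and points can be separated by elements $a$ for which some exponential $e^{\lambda|a|}$ is dominated by $\psi$. The global universal approximation theorems (UATs) of \cite{cst}, for neural networks as well as for signatures, all rest on these two theorems. We refer to \cite{ceylan,carrondo} for further applications and to \cite{st,blessing} for extensions to differentiable maps and to Banach scales.

The subject goes back to Sergei Bernstein \cite{bernstein} and, for general algebras and modules, to Leopoldo Nachbin \cite{nachbin}. Its main difficulty is to pass from unbounded to bounded functions. The Taylor series of $\sin(ta)$ achieves this for small $t$, but products of such functions involve larger frequencies, for which the series may diverge in norm. In \cite{cst} one therefore proves that $t\mapsto\sin(ta)$ and $t\mapsto\cos(ta)$ are analytic maps into a Banach space, continues them analytically to all $t$, and applies a separately proved bounded case to the resulting trigonometric algebra. This uses a characterization of the weighted function space from \cite{doersek}, which is based on Tietze's extension theorem. The vector-valued case then requires a second argument, with tilted weights and the vector-valued theorem of \cite{buck}. The proof of \cite[Theorem~B.2]{blessing} follows the real-valued part of this route.

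Let us also mention the other known approaches. Nachbin reduces the question to Bernstein's problem on the real line. The usual solution of the latter combines the Hahn-Banach theorem with a uniqueness theorem for (quasi-)analytic functions; see \cite{dejeu} for this method in several variables. Short proofs are available for bounded algebras (see \cite{machado} and \cite{chen}, the latter adapting \cite{ransford}), but they reach unbounded algebras only through a solution of Bernstein's problem, cf.~\cite[Theorem~3.11]{chen}.

Our observation is that \emph{small frequencies suffice}. We show that $\sin(ta)$ \emph{multiplies} the closure into itself, which is hardly more work than showing that it \emph{belongs} to the closure. Since bounded multipliers automatically form a uniformly closed algebra, nothing remains to be continued. Moreover, multipliers are real-valued whatever the output space is, so that the vector-valued theorem comes with the same proof. The complete argument consists of Lemma~\ref{LemLevel}, Lemma~\ref{LemMult}, Theorem~\ref{ThmSW}, and Corollary~\ref{CorSW}. It quotes only Stone's theorem and the existence of partitions of unity, both on compact spaces.

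Several ingredients are borrowed. The functions $\sin(ta)$ and their Taylor expansion are taken from \cite{cst}. Multipliers are a familiar tool for bounded algebras (see \cite{prolla,chen}), and the gluing step in Theorem~\ref{ThmSW} follows Nachbin's treatment of the bounded case \cite{nachbin}. Summing a power series on a dense invariant subspace and then extending by boundedness is a standard device in the theory of analytic vectors, cf.~\cite{nelson}. Our contribution is to combine these into a direct proof of the weighted theorems.

Finally, we consider the UAT for \emph{functional input neural networks (FNNs)} in \cite[Theorem~4.13]{cst}. We cannot prove it as stated, because it fails for a family of hidden layer maps listed in \cite[Example~4.2]{cst}, see Proposition~\ref{PropCounter}. In Theorem~\ref{ThmUAT} we prove it under one additional condition, which is satisfied by all other families considered in \cite{cst}. The UAT for signatures \cite[Theorem~5.4]{cst} is not affected by this issue. It is deduced there from the real-valued theorem, and we do not repeat that deduction.

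\subsection{A motivational example}

The mechanism is already visible for $X=\R$ and $\psi(x)=e^{|x|}$. Let $\cV$ be the closure of the polynomials for the norm $\|f\|_\psi=\sup|f|/\psi$. For every polynomial $p$ we have $\|x^kp\|_\psi\le C_p2^kk!$, whence $\sin(tx)p\in\cV$ for $|t|<1/2$ by Taylor expansion. Multiplication by $\sin(tx)$ is continuous and thus maps all of $\cV$ into $\cV$. It follows that $\cV$ contains the uniformly closed algebra generated by $1$ and these sines. Given a continuous $f:\R\to[-1,1]$, Stone's theorem provides an element $u$ of this algebra with $|u-\arcsin f|\le\varepsilon$ on $[-r,r]$. Then $\sin u\in\cV$ and $\|f-\sin u\|_\psi\le\max(\varepsilon,2e^{-r})$, so that $f\in\cV$.

\medskip

The article is organized in the following way. After fixing notation, we describe the weighted setting in Section~\ref{SecWS} and prove the Stone-Weierstrass theorems in Section~\ref{SecSW}. Section~\ref{SecUAT} deals with FNNs, and Appendix~\ref{AppCounter} contains the counterexample.

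\subsection{Notation}

We write $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. Throughout, $X$ is a non-empty Hausdorff space, $(Y,\|\cdot\|_Y)$ is a real Banach space, and $C^0(X;Y)$ and $C^0_b(X;Y)$ are the spaces of continuous and of bounded continuous maps. The output space is omitted if it is $\R$, and $\|\cdot\|_\infty$ is the supremum norm. Operations on functions and inequalities between them are meant pointwise.

A set of functions $X\to\R$ \emph{separates points} if any two distinct points get different values under one of its elements, and it \emph{vanishes nowhere} if its elements have no common zero. A \emph{subalgebra} is a vector space $\cA$ of such functions that is stable under products; it need not contain $1$. An \emph{$\cA$-submodule} is a vector space $\cW$ of maps $X\to Y$ with $\cA\cW\subseteq\cW$, and we put $\cW(x):=\{w(x):w\in\cW\}$.

\section{Weighted spaces and weighted function spaces}
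\label{SecWS}

We work in the setting of \cite{doersek,cst}, except that $X$ need not be completely regular.

\begin{definition}
We say that $\psi:X\to(0,\infty)$ is an \emph{admissible weight function}, and that $(X,\psi)$ is a \emph{weighted space}, if $K_R:=\{\psi\le R\}$ is compact for every $R>0$. The maps $f:X\to Y$ with
\[
\|f\|_\psi:=\sup_{x\in X}\frac{\|f(x)\|_Y}{\psi(x)}<\infty
\]
form a Banach space $B_\psi(X;Y)$, in which all closures are taken. The closure of $C^0_b(X;Y)$ is denoted by $\cB_\psi(X;Y)$.
\end{definition}

An admissible $\psi$ is lower semicontinuous and attains a positive minimum, so that bounded maps do have finite norm. From now on we fix a weighted space $(X,\psi)$. We need just the following elementary properties of $\cB_\psi(X;Y)$, cf.~the first part of \cite[Lemma~2.7]{cst}.

\begin{lemma}
\label{LemLevel}
Let $f\in\cB_\psi(X;Y)$ and $\varepsilon>0$. Then, the restriction of $f$ to every $K_R$ is continuous, and $C:=\{\|f\|_Y\ge\varepsilon\psi\}$ is a compact subset of some $K_R$.
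\end{lemma}
\begin{proof}
Convergence in $\|\cdot\|_\psi$ implies uniform convergence on $K_R$, which gives the first claim. Next, choose $g\in C^0_b(X;Y)$ with $\|f-g\|_\psi\le\varepsilon/2$. On $C$ we have $\varepsilon\psi/2\le\|g\|_Y$, so $C$ lies in some $K_R$. It is closed in $K_R$ because $\|f\|_Y-\varepsilon\psi$ is upper semicontinuous there.
\end{proof}

\section{Weighted Stone-Weierstrass theorems}
\label{SecSW}

\subsection{Classical ingredients}

We use the following two facts about a compact Hausdorff space $K$.

\begin{theorem}[Stone-Weierstrass on $C^0(K)$, \cite{stone}]
\label{ThmStone}
A subalgebra of $C^0(K)$ that contains $1$ and separates points is uniformly dense in $C^0(K)$.
\end{theorem}

\begin{theorem}[Partition of unity, {\cite[Theorem~2.13]{rudin}}]
\label{ThmPartition}
If the open sets $U_1,\ldots,U_n$ cover $K$, then there are continuous $g_1,\ldots,g_n:K\to[0,1]$ with $\sum_i g_i=1$ and $g_i=0$ outside $U_i$.
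\end{theorem}

\subsection{Bounded multipliers}

We first introduce the growth condition, which is compared with that of \cite{cst} in Remark~\ref{RemCompare}.

\begin{definition}
Let $w:X\to Y$. A function $a:X\to\R$ is called \emph{$w$-moderate} if $\|e^{\lambda|a|}w\|_\psi<\infty$ for some $\lambda>0$. It is called \emph{moderate} if $\|e^{\lambda|a|}\|_\psi<\infty$ for some $\lambda>0$.
\end{definition}

The next lemma is the heart of the matter. Its proof relies on the trivial inequality
\begin{equation}
\label{EqAMGM}
|b|\,e^{\lambda|a|}\le b^2+e^{2\lambda|a|}.
\end{equation}

\begin{lemma}
\label{LemMult}
Let $\cA\subseteq\cB_\psi(X)$ be a subalgebra, let $\cW\subseteq\cB_\psi(X;Y)$ be an $\cA$-submodule, and let $w\in\cW$ be such that the $w$-moderate elements of $\cA$ separate points. Then, for all $R,\delta>0$ and every continuous $g:K_R\to[0,1]$, there is some $m:X\to[-1,1]$ with
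\[
mw\in\overline{\cW}\qquad\text{and}\qquad |m-g|\le\delta\ \text{ on }K_R.
\]
\end{lemma}
\begin{proof}
Replacing $\cA$ by $\cA+\R$, we may assume that $1\in\cA$. Put $\cV:=\overline{\cA w}$, so that $w\in\cV\subseteq\overline{\cW}$, and
\[
\cM:=\{m:X\to\R\ :\ m\text{ is bounded, }m|_{K_R}\text{ is continuous, and }m\cV\subseteq\cV\}.
\]
Clearly, $\cM$ is a subalgebra containing $1$. It is closed under uniform limits because
\begin{equation}
\label{EqBounded}
\|mv\|_\psi\le\|m\|_\infty\|v\|_\psi .
\end{equation}

Let $a\in\cA$ be $w$-moderate, choose $\lambda>0$ with $\|e^{2\lambda|a|}w\|_\psi<\infty$, and let $0<t<\lambda$. For all $b\in\cA$ and $k\in\N_0$ we obtain from \eqref{EqAMGM} that
\[
\Big\|\frac{(ta)^k}{k!}\,bw\Big\|_\psi
\le\Big(\frac t\lambda\Big)^k\big\|e^{\lambda|a|}bw\big\|_\psi
\le\Big(\frac t\lambda\Big)^k\Big(\|b^2w\|_\psi+\big\|e^{2\lambda|a|}w\big\|_\psi\Big),
\]
where the last bracket is finite since $b^2w\in\cW$. Hence, the power series of $\sin(ta)\,bw$, whose terms lie in $\cA w$, converges in norm. Thus, multiplication by $\sin(ta)$ maps $\cA w$ into $\cV$, and by \eqref{EqBounded} it maps $\cV$ into $\cV$. As $a|_{K_R}$ is continuous by Lemma~\ref{LemLevel}, we have $\sin(ta)\in\cM$.

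If $a(x)\ne a(x')$, then $\sin(ta(x))\ne\sin(ta(x'))$ for small $t>0$. Therefore, $\cM$ separates points, and Theorem~\ref{ThmStone} yields some $u\in\cM$ with $|u-\arcsin g|\le\delta$ on $K_R$. The function $m:=\sin u$ is a uniform limit of polynomials in the bounded function $u$, whence $m\in\cM$ and $mw\in\cV$. Finally, $|m-g|\le\delta$ on $K_R$ since the sine is $1$-Lipschitz.
\end{proof}

\subsection{Weighted vector-valued and real-valued theorems}

It remains to glue finitely many elements of $\cW$ together.

\begin{theorem}[Stone-Weierstrass on $\cB_\psi(X;Y)$]
\label{ThmSW}
Let $\cA\subseteq\cB_\psi(X)$ be a subalgebra and let $\cW\subseteq\cB_\psi(X;Y)$ be an $\cA$-submodule. Assume that for every $w\in\cW$ the $w$-moderate elements of $\cA$ separate points, and that for every $x\in X$ the set $\cW(x)$ is dense in $Y$. Then, $\overline{\cW}=\cB_\psi(X;Y)$.
\end{theorem}
\begin{proof}
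Fix $f\in\cB_\psi(X;Y)$ and $\varepsilon>0$. The sets $C_w:=\{\|f-w\|_Y\ge\varepsilon\psi\}$, $w\in\cW$, are compact by Lemma~\ref{LemLevel}, and they have no common point as every $\cW(x)$ is dense. Hence, $C_{w_1}\cap\cdots\cap C_{w_n}=\emptyset$ for some $w_1,\ldots,w_n\in\cW$. By Lemma~\ref{LemLevel} again, there is $R>0$ with
\begin{equation}
\label{EqTail}
\|f\|_Y+\sum_{i=1}^n\|w_i\|_Y\le\varepsilon\psi\qquad\text{on }X\setminus K_R.
\end{equation}
Let $g_1,\ldots,g_n$ be a partition of unity on $K_R$ for the open cover $(K_R\setminus C_{w_i})_i$, and choose $\delta>0$ with $\delta\sum_i\|w_i\|_\psi\le\varepsilon$. Applying Lemma~\ref{LemMult} to $w_i$ and $g_i$, we obtain functions $m_i$ and set $v:=\sum_im_iw_i\in\overline{\cW}$. Outside $K_R$, we have $\|f-v\|_Y\le\varepsilon\psi$ by \eqref{EqTail} and $|m_i|\le1$. On $K_R$, we use that $g_i$ vanishes on $C_{w_i}$ to get
\[
\|f-v\|_Y\le\sum_{i=1}^ng_i\|f-w_i\|_Y+\sum_{i=1}^n|g_i-m_i|\,\|w_i\|_Y\le2\varepsilon\psi .
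\]
Thus, $\|f-v\|_\psi\le2\varepsilon$.
\end{proof}

\begin{corollary}[Stone-Weierstrass on $\cB_\psi(X)$]
\label{CorSW}
Let $\cA\subseteq\cB_\psi(X)$ be a nowhere vanishing subalgebra whose moderate elements separate points. Then, $\overline{\cA}=\cB_\psi(X)$. More generally, $\cA\otimes\cL:=\linspan\{by:b\in\cA,\ y\in\cL\}$ is dense in $\cB_\psi(X;Y)$ for every dense vector subspace $\cL\subseteq Y$.
\end{corollary}
\begin{proof}
The $\cA$-submodule $\cW:=\cA\otimes\cL\subseteq\cB_\psi(X;Y)$ satisfies $\cW(x)=\cL$ for all $x\in X$. By \eqref{EqAMGM} and $\|b^2\|_\psi<\infty$ for $b\in\cA$, a moderate function is $w$-moderate for every $w\in\cW$. Hence, Theorem~\ref{ThmSW} applies. The first claim is the case $\cL=Y=\R$.
\end{proof}

\begin{remark}
\label{RemCompare}
These statements contain those of \cite{cst}.
\begin{enumerate}
\item In \cite[Theorem~3.9]{cst}, the subalgebra $\cA$ is required to contain a point separating and nowhere vanishing vector subspace, each element $a$ of which satisfies $e^{\lambda|a|}\in\cB_\psi(X)$ for some $\lambda>0$. Such elements are moderate, so Corollary~\ref{CorSW} applies.
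\item In \cite[Theorem~3.13]{cst}, every $\cW(x)$ is dense, and for each $w\in\cW$ the same requirement is made with $\psi_w:=\psi/(1+\|w\|_Y)$ in place of $\psi$. The subspace and $\lambda$ may depend on $w$. Since $\|e^{\lambda|a|}w\|_\psi\le\|e^{\lambda|a|}\|_{\psi_w}$, Theorem~\ref{ThmSW} applies.
\end{enumerate}
\end{remark}

\section{Universal approximation on weighted spaces}
\label{SecUAT}

We now apply Corollary~\ref{CorSW} to neural networks. Throughout this section, $\psi_1$ is an admissible weight function on $\R$.

\subsection{Additive families and networks}

The following notions are those of \cite[Definitions~4.1, 4.3, and~4.6]{cst}.

\begin{definition}
An \emph{additive family} is a set $\cH\subseteq\cB_\psi(X)$ that (H1) satisfies $\cH+\cH\subseteq\cH$, (H2) separates points, and (H3) contains all constants. A function $\rho\in C^0(\R)$ is \emph{$\psi_1$-activating} if the functions $z\mapsto\rho(az+b)$, with $a\in\N_0$ and $b\in\R$, span a dense subspace of $\cB_{\psi_1}(\R)$. For a vector subspace $\cL\subseteq Y$, the space of \emph{FNNs} is
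\[
\FNN:=\linspan\{(\rho\circ h)\,y:h\in\cH,\ y\in\cL\}.
\]
\end{definition}

The hypotheses of \cite[Theorem~4.13]{cst} read as follows:
\begin{enumerate}
\item[(U)] $\cH$ is an additive family with $\|\psi_1\circ h\|_\psi<\infty$ for all $h\in\cH$, the function $\rho$ is $\psi_1$-activating, and the vector subspace $\cL$ is dense in $Y$.
\end{enumerate}
They do not imply that the FNNs are dense. This is shown by the next proposition, which concerns the second family of \cite[Example~4.2]{cst} and is proved in Appendix~\ref{AppCounter}.

\begin{proposition}
\label{PropCounter}
Let $X=\R^2$ with $\psi(x)=\exp(|x_1|^\gamma+|x_2|^\gamma)$ for some $\gamma>0$. Moreover, let $\psi_1(z)=1+z^2$, $\rho(z)=\max(z,0)$, $\cL=Y=\R$, and $\cH=\{x\mapsto a^\top x+b:a\in\N_0^2,\ b\in\R\}$. Then, \textup{(U)} holds for every $\gamma>0$, but $\FNN$ is dense in $\cB_\psi(X)$ if and only if $\gamma\ge1$.
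\end{proposition}

The proof in \cite{cst} treats the span of $\cos h$ and $\sin h$, $h\in\cH$, as a point separating algebra. However, products of these functions involve differences $h_1-h_2$, which (H1) does not provide. We therefore add the following condition:
\begin{enumerate}
\item[(H4)] There is an additive group $\cG\subseteq\cH\cup(-\cH)$ which, together with the moderate elements of $\cH$, separates points.
\end{enumerate}

\begin{remark}
Condition (H4) follows from (H1)--(H3) in each of the following cases.
\begin{enumerate}
\item $\cH=-\cH$, where we take $\cG=\cH$. This includes all vector spaces, and hence the families of \cite[Lemmas~4.9 and~4.11, Example~4.12]{cst}, the deep networks of \cite[Remark~4.8]{cst}, and the non-anticipative networks of \cite[Corollary~4.17]{cst}.
\item Every $h\in\cH$ is moderate, where we take $\cG=\{0\}$. Under (U), this holds whenever $\psi_1(z)\ge ce^{\lambda|z|}$ for some $c,\lambda>0$.
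\end{enumerate}
\end{remark}

\subsection{Global universal approximation}

As in \cite{hornik,cst}, we pass through trigonometric functions. To include the moderate elements we differentiate with respect to a weight of the network, an idea familiar from \cite{leshno}. If $\cH=-\cH$, one can take $\cP=\{1\}$ below and skip the second paragraph of the proof.

\begin{theorem}[Universal approximation on $\cB_\psi(X;Y)$]
\label{ThmUAT}
Assume \textup{(U)} and \textup{(H4)}. Then, $\FNN$ is a dense subspace of $\cB_\psi(X;Y)$.
\end{theorem}
\begin{proof}
First, fix $h\in\cH$. The linear map $g\mapsto g\circ h$ from $\cB_{\psi_1}(\R)$ to $B_\psi(X)$ is continuous, as $\|g\circ h\|_\psi\le\|\psi_1\circ h\|_\psi\|g\|_{\psi_1}$. If $g$ is bounded and Lipschitz, then approximating $h$ by elements of $C^0_b(X)$ shows that $g\circ h\in\cB_\psi(X)$. Such $g$ are dense in $\cB_{\psi_1}(\R)$ by Corollary~\ref{CorSW}, whence $\rho\circ h\in\cB_\psi(X)$. Thus,
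\[
\cN:=\overline{\linspan}\{\rho\circ h:h\in\cH\}\subseteq\cB_\psi(X)
\qquad\text{and}\qquad\FNN\subseteq\cB_\psi(X;Y).
\]
Since $\rho$ is $\psi_1$-activating and $ah+b\in\cH$ for $a\in\N_0$ and $b\in\R$, the same continuity gives $g\circ h\in\cN$ for all $g\in\cB_{\psi_1}(\R)$. In particular,
\begin{equation}
\label{EqCos}
\cos u\in\cN\qquad\text{for all }u\in\cU:=\{h/n:h\in\cH,\ n\in\N\}.
\end{equation}
Note that $\cU$ is closed under addition and contains the constants.

Next, let $\cP$ be the set of finite products of moderate elements of $\cH$, including the empty product $1$. These products have finite norm, because $|h_1\cdots h_k|\le\sum_i|h_i|^k$ and $|h_i|^k\le k!\,\lambda^{-k}e^{\lambda|h_i|}$. We claim that $p\cos u\in\cN$ for all $p\in\cP$ and $u\in\cU$. For $p=1$ this is \eqref{EqCos}. If it holds for some $p$ and all $u\in\cU$, then also $p\sin u=p\cos(u-\pi/2)\in\cN$. For moderate $h\in\cH$, Taylor's formula gives
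\[
\big\|ph\cos u-n\big(p\sin(u+h/n)-p\sin u\big)\big\|_\psi\le\frac{\|ph^2\|_\psi}{2n}\longrightarrow0\qquad(n\to\infty).
\]
Hence, $ph\cos u\in\cN$, and the claim follows by induction.

Finally, $\cU_0:=\{h/n+b:h\in\cG,\ n\in\N,\ b\in\R\}$ is an additive group contained in $\cU\cup(-\cU)$. As the cosine is even,
\[
\cA:=\linspan\{p\cos u:p\in\cP,\ u\in\cU_0\}\subseteq\cN,
\]
and $\cA$ is a subalgebra because $2\cos u\cos u'=\cos(u+u')+\cos(u-u')$. It contains $1$, the moderate elements of $\cH$, and the bounded functions $\sin(h/n)$ for $h\in\cG$ and $n\in\N$. All of these are moderate, and they separate points by (H4). By Corollary~\ref{CorSW}, the space $\cA\otimes\cL$ is dense in $\cB_\psi(X;Y)$. Since $\cA\subseteq\cN$, it lies in the closure of $\FNN$.
\end{proof}

\begin{remark}
We do not claim that (H4) is necessary for density. However, \eqref{EqCos} uses only (U). Thus, whenever the span of $\cos h$ and $\sin h$, $h\in\cH$, is a point separating algebra, as the argument of \cite{cst} requires, density follows directly from \eqref{EqCos} and Corollary~\ref{CorSW}.
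\end{remark}

\appendix

\section{Proof of Proposition~\ref{PropCounter}}
\label{AppCounter}

The obstruction is the known fact that a measure need not be determined by its projections onto an open set of directions, see \cite{belisle,cuesta}. The infinite product below is a classical construction, cf.~\cite{ingham}. We write $\widehat\mu(\xi)=\int e^{-\mathbf{i}\xi^\top x}\mu(dx)$ for a finite signed measure $\mu$, and likewise for an integrable function.

\begin{proof}[Proof of Proposition~\ref{PropCounter}]
First, we verify (U). Both weights are continuous and tend to infinity. Multiplying by cut-off functions, we see that each weighted function space consists of the continuous functions whose quotient by the weight vanishes at infinity, and that the compactly supported ones are dense. Hence, $\cH\subseteq\cB_\psi(X)$, and (H1)--(H3) are clear. Moreover, $\psi_1\circ h$ is a polynomial and so has finite norm. The functions $z\mapsto\rho(az+b)$ belong to $\cB_{\psi_1}(\R)$, and their span contains every continuous piecewise linear function with compact support. Thus, $\rho$ is $\psi_1$-activating.

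If $\gamma\ge1$, then every $h\in\cH$ is moderate, and density follows from Theorem~\ref{ThmUAT}.

Now, let $\gamma<\beta<1$ and put $c_j:=cj^{-1/\beta}$, where $c>0$ is such that $\sum_{j\ge1}c_j=1/4$. For independent random variables $V_j,V_j'$ that are uniform on $[-1,1]$, the sum $S:=\sum_jc_j(V_j+V_j')$ satisfies $|S|\le1/2$ and has the characteristic function
\[
k(s)=\prod_{j=1}^\infty\Big(\frac{\sin(c_js)}{c_js}\Big)^2 .
\]
All factors lie in $[0,1]$, and those with $j\le(c|s|/e)^\beta$ are at most $e^{-2}$. Therefore,
\begin{equation}
\label{EqDecay}
0\le k(s)\le\exp\big(2-2(c|s|/e)^\beta\big).
\end{equation}
By Fourier inversion, $\widehat k/(2\pi)$ is a continuous density of $S$, so $\widehat k$ vanishes outside $[-1/2,1/2]$.

Set $f(x):=\cos(x_1-x_2)$ and $\mu(dx):=f(x)k(x_1)k(x_2)\,dx$. Then, $\int\psi\,d|\mu|<\infty$ by \eqref{EqDecay}, and $\int f\,d\mu>0$. Furthermore,
\[
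\widehat\mu(\xi)=\tfrac12\,\widehat k(\xi_1-1)\,\widehat k(\xi_2+1)+\tfrac12\,\widehat k(\xi_1+1)\,\widehat k(\xi_2-1)
\]
vanishes whenever $\xi_1\xi_2\ge0$. For $h(x)=a^\top x+b$ with $a\in\N_0^2$, the image of $\mu$ under $h$ thus has the Fourier transform $t\mapsto e^{-\mathbf{i}tb}\,\widehat\mu(ta)=0$, and so it is the zero measure. As $\rho\circ h$ is $|\mu|$-integrable, we get $\int\rho\circ h\,d\mu=0$. Consequently, every $\varphi\in\FNN$ satisfies
\[
0<\int f\,d\mu=\int(f-\varphi)\,d\mu\le\|f-\varphi\|_\psi\int\psi\,d|\mu| .
\]
Hence, $f\in C^0_b(X)$ has positive distance from $\FNN$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{belisle}
C.~B\'elisle, J.-C.~Mass\'e, and T.~Ransford.
When is a probability measure determined by infinitely many projections?
\emph{Ann. Probab.}, 25:767--786, 1997.

\bibitem{bernstein}
S.~Bernstein.
Le probl\`eme de l'approximation des fonctions continues sur tout l'axe r\'eel et l'une de ses applications.
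\emph{Bull. Soc. Math. France}, 52:399--410, 1924.

\bibitem{blessing}
J.~Blessing, P.~Schmocker, and A.~Sgarabottolo.
Neural operators approximate strongly continuous convex monotone semigroups.
arXiv:2609.02727, 2026.

\bibitem{buck}
R.~C.~Buck.
Bounded continuous functions on a locally compact space.
\emph{Michigan Math. J.}, 5:95--104, 1958.

\bibitem{carrondo}
T.~Carrondo, C.~Cuchiero, P.~P.~Hager, and F.~N.~Harang.
Dynamic universal approximation via signature controlled differential equations.
arXiv:2607.13886, 2026.

\bibitem{ceylan}
M.~Ceylan and D.~J.~Pr\"omel.
Global universality via discrete-time signatures.
arXiv:2603.09773, 2026.

\bibitem{chen}
D.~Chen.
A note on Machado-Bishop theorem in weighted spaces with applications.
arXiv:1907.08529, 2019.

\bibitem{cst}
C.~Cuchiero, P.~Schmocker, and J.~Teichmann.
Global universal approximation of functional input maps on weighted spaces.
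arXiv:2306.03303, 2023. Statements and numbering refer to the revised arXiv version.

\bibitem{cuesta}
J.~A.~Cuesta-Albertos, R.~Fraiman, and T.~Ransford.
A sharp form of the Cram\'er-Wold theorem.
\emph{J. Theoret. Probab.}, 20:201--209, 2007.

\bibitem{dejeu}
M.~de~Jeu.
Determinate multidimensional measures, the extended Carleman theorem and quasi-analytic weights.
\emph{Ann. Probab.}, 31:1205--1227, 2003.

\bibitem{doersek}
P.~D\"orsek and J.~Teichmann.
A semigroup point of view on splitting schemes for stochastic (partial) differential equations.
arXiv:1011.2651, 2010.

\bibitem{hornik}
K.~Hornik, M.~Stinchcombe, and H.~White.
Multilayer feedforward networks are universal approximators.
\emph{Neural Networks}, 2:359--366, 1989.

\bibitem{ingham}
A.~E.~Ingham.
A note on Fourier transforms.
\emph{J. London Math. Soc.}, 9:29--32, 1934.

\bibitem{leshno}
M.~Leshno, V.~Y.~Lin, A.~Pinkus, and S.~Schocken.
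Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks}, 6:861--867, 1993.

\bibitem{machado}
S.~Machado and J.~B.~Prolla.
Concerning the bounded case of the Bernstein-Nachbin approximation problem.
\emph{J. Math. Soc. Japan}, 29(3), 1977.

\bibitem{nachbin}
L.~Nachbin.
Weighted approximation for algebras and modules of continuous functions: real and self-adjoint complex cases.
\emph{Ann. of Math.}, 81:289--302, 1965.

\bibitem{nelson}
E.~Nelson.
Analytic vectors.
\emph{Ann. of Math.}, 70:572--615, 1959.

\bibitem{prolla}
J.~B.~Prolla.
On the Weierstrass-Stone theorem.
\emph{J. Approx. Theory}, 78:299--313, 1994.

\bibitem{ransford}
T.~J.~Ransford.
A short elementary proof of the Bishop-Stone-Weierstrass theorem.
\emph{Math. Proc. Cambridge Philos. Soc.}, 96:309--311, 1984.

\bibitem{rudin}
W.~Rudin.
\emph{Real and Complex Analysis}.
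McGraw-Hill, third edition, 1987.

\bibitem{st}
P.~Schmocker and J.~Teichmann.
Weighted universal approximation of differentiable maps on infinite-dimensional manifolds.
arXiv:2606.09820, 2026.

\bibitem{stone}
M.~H.~Stone.
The generalized Weierstrass approximation theorem.
\emph{Math. Mag.}, 21:167--184 and 237--254, 1948.

\end{thebibliography}

\end{document}
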